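\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Chi}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}

\title{The largest uniform improvement of sine series estimates\\
of the drift in diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the quadratic risk of a sine series estimate of the drift on
$[0,1]$ can be reduced, uniformly over a class of Lipschitz drifts, for a scalar
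ergodic diffusion observed up to a large time $T$. For the $d$-term projection
estimate based on the local time, the largest gain has the order
$\min\{d^{1/2}T^{-3/2}+d^4T^{-2},\,d/T\}$, and the sharp constant is found for
$d=o(T^{1/7})$. The term $d^{1/2}T^{-3/2}$ disappears if only the first $d$
coefficients may be changed. For $d\le T^{1/3}$ we also find the order of the
largest gain for the sequential estimates of Pchelintsev, Perelevskiy and
Makarova in this basis, and show that their shrinkage gains at most $O(d^2/T^2)$,
whatever its constant.
\end{abstract}

\section{Introduction}\label{sec:In}

On a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\P)$ with a standard
Wiener process $(w_t)_{t\ge0}$, consider the diffusion
\begin{equation}\label{model}
\d y_t=S(y_t)\,\d t+\d w_t,\qquad 0\le t\le T,
\end{equation}
with nonrandom $y_0$. The unknown drift $S$ belongs to a class $\Sigma$ of
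Lipschitz functions, defined in Section~\ref{sec:Seq}, for which the process is
ergodic. The drift is to be recovered on $[0,1]$ from the observed path, and an
estimate $\wt S$ is judged by the risk
\[
\cR(\wt S,S)=\E_S\|\wt S-S\|^2,\qquad \|f\|^2=\int_0^1f^2(x)\,\d x .
\]

The first order theory of this problem is well developed \cite{Kut}. Sharp
adaptive estimates were constructed in \cite{Dal} and \cite{GP}, in the second
paper by means of sequential kernel estimates that turn \eqref{model} into a
Gaussian regression. Pchelintsev, Perelevskiy and Makarova \cite{PPM} asked for
more: an estimate whose risk lies below that of a weighted least squares estimate
by a fixed amount at every $S\in\Sigma$. They apply the shrinkage of \cite{Pch}
to the first $d\ge2$ Fourier coefficients. For $d\le T^{1/3}$ the gain stated in
their Theorem~1 is $d^2/T^2$, up to a factor that grows more slowly than any
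power of $T$. A gain of the same form is proved for L\'evy regression in
\cite[Theorem~3.2]{PPP}. For fixed $d$, the order $T^{-2}$ is also the one
suggested by second order minimax theory. Indeed, for a bounded normal mean the
largest gain is asymptotically the square of the noise variance times a multiple
of a Dirichlet eigenvalue \cite{Lev,Bic}. For diffusions, second order minimax
results are known for the invariant density \cite{DK}. We know of no result that
determines the largest gain for the drift.

Our aim is to find this gain. We use the sine basis $(\phi_j)$, the Fourier
coefficients $\theta_j$ of $S$, and their estimates $X_j$ obtained from the local
time, see \eqref{X}. Put $\wh S_d=\sum_{j\le d}X_j\phi_j$, $X'=(X_j)_{j\le d}$,
$\theta'=(\theta_j)_{j\le d}$, and
\begin{align*}
G_T(d)&=\sup_{\wt S}\inf_{S\in\Sigma}\big\{\cR(\wh S_d,S)-\cR(\wt S,S)\big\},\\
G^\circ_T(d)&=\sup_{\wt\theta}\inf_{S\in\Sigma}
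\big\{\E_S|X'-\theta'|^2-\E_S|\wt\theta-\theta'|^2\big\},
\end{align*}
where the suprema are over all measurable functions of the path. Thus
$G_T^\circ(d)$ is the most that can be gained by changing the first $d$
coefficients of any weighted estimate $\sum_j\lambda(j)X_j\phi_j$ with
$\lambda(1)=\dots=\lambda(d)=1$. This is the kind of change made in \cite{PPM}.
We prove that, for large $T$ and uniformly in $d\ge1$,
\[
G_T^\circ(d)\asymp\min\Big\{\frac{d^4}{T^2},\frac dT\Big\},\qquad
G_T(d)\asymp
\begin{cases}
d^{1/2}\,T^{-3/2},& d\le T^{1/7},\\
d^4\,T^{-2},& T^{1/7}\le d\le T^{1/3},\\
d\,T^{-1},& d\ge T^{1/3}.
\end{cases}
\]
Moreover, if $d=o(T^{1/7})$, then $G_T(d)$ is asymptotically equal to
\begin{equation}\label{g}
g_T(d)=\frac{2\sqrt2}{\pi}\Big(\frac{J_0}{T}\Big)^{3/2}\sum_{j=1}^d\frac1{\sqrt j},
\end{equation}
where $J_0$ is the explicit constant \eqref{J0}. In particular, for every
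$d\le T^{1/3}$ the gain $G_T(d)$ exceeds $d^2/T^2$ by a factor of order at least
$T^{2/7}$. These results concern the sine basis and a nonrandom $d$. We do not
treat model selection.

The order $T^{-3/2}$ appears because the noise level in \eqref{model} depends on
the drift. Unless $S$ vanishes on $[0,1]$, the errors in the retained
coefficients are correlated with the errors in the discarded ones. In a Gaussian
model with known covariance this would make the projection inadmissible, by
Cohen's symmetry condition for linear estimates \cite{Coh}. We adapt that idea.
It gives a gain of order $\theta_j^2/(jT)$ for the $j$th coefficient, hence
nothing at $S=0$. However, it pays for the bias of shrinking $X_j$ by a fraction
of order $(jT)^{-1/2}$, and this shrinkage does gain at $S=0$. A similar balance
produces the term $n^{-3/2}$ in the minimax risk for a binomial proportion
\cite{HL}. There only the maximal risk is reduced, whereas here the risk is
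reduced at every $S$. Our lower bounds for the risk use the integration by parts
behind the weighted van Trees inequality of Gill and Levit \cite{GL}.

Section~\ref{sec:Seq} reduces \eqref{model} to a sequence model with correlated
errors. The improved estimates are constructed in Section~\ref{sec:Imp}, and the
matching lower bounds are proved in Section~\ref{sec:Low}. In
Section~\ref{sec:Sq} we return to the sequential estimates of \cite{PPM}. For
$d\le T^{1/3}$ we find the order of their largest improvement, and we show that
Theorem~1 of \cite{PPM} fails with the shrinkage constant printed in the arXiv
version.

\section{Passage to a sequence model}\label{sec:Seq}

Fix $L>1$ and $N>1$. As in \cite{PPM}, the class $\Sigma$ consists of the
$L$-Lipschitz functions $S$ on $\bbr$ with $|S(N)|\le L$ that have a continuous
derivative $\dot S\in[-L,-1/L]$ on $\{|x|\ge N\}$ (one-sided at $\pm N$). The
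letters $c,C$ denote positive constants depending only on $L,N,y_0$. The same
applies to the constants in $\asymp$, and $T$ is always larger than such a
constant. We write $|\cdot|$ for the Euclidean and Frobenius norms. The notation
$\zeta=\bO(a)$ means that $(\E_S|\zeta|^p)^{1/p}\le C_p\,a$ for every $p\ge1$,
uniformly in $S\in\Sigma$ and in all indices.

The invariant density is $q(x)\propto\exp\{2\int_0^xS\}$. On $[0,1]$ we put
\[
u=1/q,\qquad J=\int_0^1u(x)\,\d x,\qquad v=u/J .
\]
For $S\in\Sigma$ we have $|S(x)|\le C(1+|x|)$ and
$S(x)\operatorname{sign}x\le C-|x|/L$. Hence $c\le u\le C$ on $[0,1]$, and the
It\^o formula gives $y_T=\bO(1)$. Also $J\ge1$ by Jensen's inequality. A special
role is played by the drift $S_0\in\Sigma$ given by
\[
S_0(x)=-Lx\ \ (x\le0),\qquad S_0(x)=0\ \ (0\le x\le1),\qquad
S_0(x)=-L\min\{x-1,\,1+|x-N|\}\ \ (x\ge1).
\]
For this drift $u$ is constant on $[0,1]$ and equals
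\begin{equation}\label{J0}
J_0=\int_\bbr\exp\Big\{2\int_0^yS_0(x)\,\d x\Big\}\,\d y .
\end{equation}
For example, $J_0=1+\sqrt{\pi/L}$ when $N\le2$.

Let $\phi_j(x)=\sqrt2\sin(\pi jx)\,\Chi_{[0,1]}(x)$ and $\theta_j=\int S\phi_j$.
Integration by parts gives
\begin{equation}\label{theta}
\theta_j=-\frac12\int_0^1\dot\phi_j\ln q\,\d x
=\frac{\sqrt2}{\pi j}\Big(S(0)-(-1)^jS(1)+\int_0^1\dot S(x)\cos(\pi jx)\,\d x\Big).
\end{equation}
Let $\ell$ be the local time divided by $T$, so that
$\int f\ell\,\d x=T^{-1}\int_0^Tf(y_t)\,\d t$. We set
\begin{equation}\label{X}
\wh q=\max\{\ell,1/T\},\qquad X_j=-\frac12\int_0^1\dot\phi_j\ln\wh q\,\d x ,
\end{equation}
and define $\wh u,\wh J,\wh v$ from $\wh q$ in the same way as $u,J,v$ from $q$.
Finally, let
\[
I(f)=\frac1T\int_0^Tf(y_t)\,\d w_t,\qquad \xi_j=I(u\phi_j),\qquad
r_j=X_j-\theta_j-\xi_j .
\]
For a function $f$ on $[0,1]$ we write $f_i=\int_0^1f(x)\cos(\pi ix)\,\d x$. Its
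even $2$-periodic extension satisfies
\begin{equation}\label{pars}
\int_{-1}^1\big(f(x+h)-f(x)\big)^2\,\d x=16\sum_{i\ge1}f_i^2\sin^2(\pi ih/2).
\end{equation}

\begin{proposition}\label{P1}
\textup{(i)} If $f,h$ are bounded and vanish outside $[0,1]$, then
\[
I(f)=\bO(\|f\|T^{-1/2}),\qquad \E_SI(f)I(h)=\frac1T\int_0^1fh\,\bar q\,\d x,
\]
where $\bar q=\E_S\ell$ and $|\bar q/q-1|\le C/T$ on $[0,1]$. In particular,
$B\xi=\bO(|B|T^{-1/2})$ for every nonrandom matrix $B$ acting on finitely many
of the $\xi_j$.

\textup{(ii)} $(r_j)_{j\le m}=\bO(\sqrt m/T)$ for every $m\ge1$.

\textup{(iii)} $|\E_SI(f)\xi_j\xi_k|\le CT^{-2}\sup|f|$ for every bounded $f$ on
$\bbr$.

\textup{(iv)} $\wh J-J=\bO(T^{-1/2})$, and
$\wh v(x)=v(x)+I(\wt a_x)+\bO(1/T)$ for $x\in[0,1]$, where the functions
$\wt a_x$ are nonrandom and $|\wt a_x|\le C$.
\end{proposition}

\begin{proof}
We use the standard martingale representation of the local time, cf.\
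\cite{Kut}. Let $F$ be the distribution function of $q$, and put
$a_x(y)=2(F(y)-\Chi_{\{y>x\}})/q(y)$ for $x\in[0,1]$. For $y\ge0$,
\[
\frac{1-F(y)}{q(y)}=\int_y^\infty\exp\Big\{2\int_y^zS\Big\}\d z
\le\int_0^\infty e^{Ct-t^2/L}\,\d t ,
\]
and $F(y)/q(y)$ is bounded in the same way for $y\le1$. So $|a_x|\le C$. The
function $a_x$ jumps by $-2u(x)$ at $x$ and satisfies $\dot a_x/2+Sa_x=1$
elsewhere. By the It\^o--Tanaka formula,
\begin{equation}\label{nu}
\nu(x):=\frac{\ell(x)}{q(x)}-1=I(a_x)+\beta(x),\qquad
\beta(x)=-\frac1T\int_{y_0}^{y_T}a_x(y)\,\d y=\bO(1/T).
\end{equation}
Thus $\nu(x)=\bO(T^{-1/2})$, $\ell(x)=\bO(1)$ and $|\E_S\nu(x)|\le C/T$. The
quadratic covariation of $I(f)$ and $I(h)$ is $T^{-1}\int fh\ell$. Now (i) follows
from the Burkholder and Minkowski inequalities.

For $x<z$ we have $a_z-a_x=2u\Chi_{(x,z]}$. Therefore
$|\beta(x)-\beta(z)|\le C|x-z|/T$ and $\nu(x)-\nu(z)=\bO(|x-z|^{1/2}T^{-1/2})$.
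Write
\[
\ln\wh q(x)=\ln q(x)+I(a_x)+R(x),\qquad R=\ln\max\{1+\nu,u/T\}-\nu+\beta .
\]
On the event $\{|\nu(x)|\le1/2,\ |\nu(z)|\le1/2\}$, the increment of $R-\beta$
between $x$ and $z$ is at most $2(|\nu(x)|+|\nu(z)|)\,|\nu(x)-\nu(z)|$ in
absolute value. Outside this event it is at most
$CT(|\nu(x)-\nu(z)|+|x-z|)$, and the complement has probability $O(T^{-p})$ for
every $p$. Hence $R(x)-R(z)=\bO(|x-z|^{1/2}/T)$. Since
$-\frac12\int_0^1\dot\phi_j(x)a_x\,\d x=u\phi_j$, the stochastic Fubini theorem
gives $r_j=-\frac12\int_0^1\dot\phi_jR=-\pi jR_j/\sqrt2$. By \eqref{pars} with
$h=1/m$,
\[
\sum_{j\le m}r_j^2\le Cm^2\int_{-1}^1\big(R(x+1/m)-R(x)\big)^2\d x=\bO(m/T^2),
\]
which is (ii).

For bounded $f^1,f^2,f^3$, the It\^o formula shows that
$\E_SI(f^1)I(f^2)I(f^3)$ is the sum of
$\E_S\big[I(f^1)\,T^{-1}\int f^2f^3\ell\big]$ over the cyclic permutations. In
(iii) all pairwise products vanish outside $[0,1]$. As $I(f^1)$ is centred, $\ell$
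may be replaced by $\ell-q=\bO(T^{-1/2})$. This proves (iii).

Finally, splitting on the event $\{|\nu(x)|\le1/2\}$ gives
$\wh u(x)=u(x)(1-I(a_x))+\bO(1/T)$. Moreover $\wh J\ge1/\int_0^1\wh q\ge1/2$.
Expanding the ratio $\wh u/\wh J$ gives (iv) with
$\wt a_x=-v(x)\big(a_x-\int_0^1v(z)a_z\,\d z\big)$.
\end{proof}

Next we describe the correlation between the retained and the discarded errors.
For $2d\le m\le\infty$ define the matrix
\[
A(f)=\Big(\int_0^1\phi_j\phi_kf\,\d x\Big)_{j\le d<k\le m}
=\big(f_{k-j}-f_{k+j}\big)_{j\le d<k\le m},
\]
and put $A=A(v)$. By Proposition~\ref{P1}(i),
$\E_S\xi_j\xi_k=JA_{jk}/T+O(T^{-2})$. Let
\[
Q=\frac2{\pi^2}\sum_{j\le d}\frac{\theta_j^2}{j},\qquad
\delta(S)=\max_{0\le x\le1}|S(x)| .
\]

\begin{lemma}\label{L1}
Let $S\in\Sigma$.

\textup{(i)} $\displaystyle
\big||A|-\sqrt Q\big|\le C\delta(S)\sqrt Q
+C\Big(d\sum_{i>d}\theta_i^2/i^2\Big)^{1/2}$.

\textup{(ii)} If $|A|\to0$ along a sequence of triples $(S,d,m)$ with
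$m-d\to\infty$, then $\delta(S)\to0$.

\textup{(iii)} On $[0,1]$ we have $\max u\le e^{2\delta(S)}\min u$ and
$\min u\ge(1-C\delta(S))J_0$.
\end{lemma}

\begin{proof}
(i) Put $[f]^2=\sum_{i\ge1}\min(i,d)f_i^2$. Each index $i$ occurs at most
$\min(i,d)$ times as $k-j$, and at most $\min(i,d)$ times as $k+j$. Hence
$|A(f)|\le2[f]$. The Fej\'er kernel gives a probability measure $\mu$ with
$\int\cos(\pi ih)\,\mu(\d h)=(1-i/d)_+$. By \eqref{pars},
\[
[f]^2=\frac d8\iint_{-1}^1\big(f(x+h)-f(x)\big)^2\,\d x\,\mu(\d h).
\]
So $[\psi\circ f]\le M[f]$ whenever $\psi$ is $M$-Lipschitz on the range of $f$.

Take $f=\ln v$. Then $\dot f=-2S$ and $f_i=\sqrt2\,\theta_i/(\pi i)$ for $i\ge1$.
Since $\int_0^1v=1$, the function $f$ vanishes somewhere, and so
$|f|\le2\delta(S)$. It follows that $[v-f]=[e^f-f]\le C\delta(S)[f]$. Split
$f=f^-+f^+$ into the frequencies $i\le d$ and $i>d$. In $A(f^-)$ the terms with
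index $k+j$ vanish, and each $i\in\{1,\dots,d\}$ occurs exactly $i$ times as
$k-j$. Thus $|A(f^-)|^2=[f^-]^2=Q$, and
\[
\big||A|-\sqrt Q\big|\le2[f^+]+2[v-f]\le2[f^+]+C\delta(S)\big(\sqrt Q+[f^+]\big).
\]
This is (i), because $\delta(S)\le C$.

(ii) Passing to a subsequence, we may assume that the drifts converge uniformly
on $[0,1]$, and that $d$ is either constant or tends to infinity. Let $v^\infty$
be the limit of the functions $v$. For each fixed $i\ge1$ we have
$A_{d,d+i}=v_i-v_{2d+i}\to0$, and $|v_k|\le C/k$ for all $k\ge1$. If
$d\to\infty$, then $v^\infty_i=0$. If $d$ is constant, then
$v_i^\infty=v^\infty_{2d+i}$ for all $i\ge1$, and iteration again gives
$v^\infty_i=0$. So $v^\infty$ is constant, and the limiting drift vanishes on
$[0,1]$.

(iii) The first claim follows from $\dot u=-2Su$. The Lipschitz condition and
$S(N)\ge-L$ imply that $S\ge S_0-\delta(S)$ on $[0,\infty)$ and
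$S\le S_0+\delta(S)$ on $(-\infty,0]$. Therefore
\[
u(0)\ge\int_\bbr\exp\Big\{2\int_0^yS_0-2\delta(S)|y|\Big\}\d y
\ge(1-C\delta(S))J_0 ,
\]
and the second claim follows from the first.
\end{proof}

\section{Improved estimates}\label{sec:Imp}

We begin with estimates that change only the first $d$ coefficients. The
Lipschitz condition makes most of these coefficients small, and this allows
stronger shrinkage than a bound on $|\theta'|$ alone would.

\begin{proposition}\label{P2}
$G_T^\circ(d)\ge c\min\{d^4/T^2,\,d/T\}$ for all $d\ge1$.
\end{proposition}

\begin{proof}
Let $\zeta=X'-\theta'$. By Proposition~\ref{P1}(ii), $|\E_S\zeta|\le C\sqrt d/T$.
For $d\ge8$, let $\Pi$ be the orthogonal projection of $\bbr^d$ onto the vectors
that are supported on $d/2<j\le d$ and orthogonal to $(1/j)_j$ and $((-1)^j/j)_j$.
Its rank is at least $d/4$, so $\E_S|\Pi\zeta|^2\asymp d/T$ by
Proposition~\ref{P1}(i),(ii). By \eqref{theta} and Bessel's inequality,
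$|\Pi\theta'|\le C/d$. For $t>0$ the gain of $X'-t\Pi X'$ is
\[
2t\,\E_S\langle\Pi X',\zeta\rangle-t^2\E_S|\Pi X'|^2
\ge2t\Big(\frac{cd}T-\frac C{\sqrt d\,T}\Big)-Ct^2\Big(\frac1{d^2}+\frac dT\Big).
\]
If $d$ exceeds a suitable constant $d_0$, maximizing in $t$ proves the claim.

For $d\le d_0$ it suffices to gain $c/T^2$ in the first coordinate. Let
$\psi(x)=\exp(M\arctan x)$. By Taylor's formula,
\[
\E_S\psi(X_1)\zeta_1
=\psi(\theta_1)\Big(\E_S\zeta_1+\frac{M\,\E_S\zeta_1^2}{1+\theta_1^2}\Big)
+O(T^{-3/2})\ge\frac cT
\]
for a large enough constant $M$. So $X_1-t\psi(X_1)$ gains at least $2ct/T-Ct^2$,
and we maximize in $t$ again.
\end{proof}

Now we use the correlation of the errors. Let $d\le T^{1/7}$, fix $0<s<1$, and
put
\[
m=\lfloor T^{1/5}\rfloor,\qquad \rho=T^{-1/5},\qquad \gamma=T^{-3/8},\qquad
K=\operatorname{diag}\Big(\frac{s\sqrt2}{\pi\sqrt{jT}}\Big)_{j\le d}.
\]
For any sequence, one prime denotes the block of coordinates $j\le d$, and two
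primes denote the block $d<k\le m$. With $\wh A=A(\wh v)$, set
\[
\wh\chi=\big(1+|\wh A|^2/\rho^2\big)^{-1/2},\qquad \wh D=\wh\chi\wh A,\qquad
\wh\kappa=\wh\chi\,\wh J^{\,1/2}.
\]
The improved estimate is $S^*=\sum_{j\le m}\theta^*_j\phi_j$, where
\begin{equation}\label{Sstar}
(\theta^*)'=X'-\wh DX''-\wh\kappa KX',\qquad (\theta^*)''=\gamma X''.
\end{equation}
The term $\wh DX''$ removes the part of the error that can be predicted from the
discarded coefficients. The term $\gamma X''$ compensates for the bias that this
causes when $\theta''\ne0$. The term $\wh\kappa KX'$ is the shrinkage. Note that
$S^*$ does not depend on $L$ or $N$. We write
\[
\Delta(S)=\cR(S^*,S)-\cR(\wh S_d,S).
\]

\begin{theorem}\label{T1}
For every $0<s<1$ the estimate \eqref{Sstar} satisfies
\[
\limsup_{T\to\infty}\ \max_{1\le d\le T^{1/7}}\ \sup_{S\in\Sigma}\
\frac{\Delta(S)}{g_T(d)}\le-s .
\]
\end{theorem}

\begin{proof}
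In this proof the constants may depend on $s$. Write $g=g_T(d)$, so that
$g\asymp d^{1/2}T^{-3/2}$ and $2J_0^{3/2}\tr K/T=sg$. By the choice of the
parameters, uniformly in $d\le T^{1/7}$,
\begin{equation}\label{small}
\frac{dm}{T^2}+\frac{d^{3/2}m^{1/2}}{\rho T^2}+\frac d{\rho^2T^2}
+\frac{\gamma^2m}T+\frac d{m^3T}=o(g),\qquad
Tg=o(\rho^2),\qquad \rho^2=o(\gamma).
\end{equation}
Define $\chi,D,\kappa$ like $\wh\chi,\wh D,\wh\kappa$, with $A,J$ in place of
$\wh A,\wh J$. Both $|D|$ and $|\wh D|$ are at most $\rho$. Put
\[
\tau=|\theta''|,\qquad \eta=\rho^{-1}\sqrt{d/T}=o(1),\qquad
W^2=\frac{\chi^2(|A|^2+Q)}T+\gamma\tau^2+g .
\]

\emph{Step 1: the estimated coefficients.} Bessel's inequality gives
$|A(f)|^2\le2d\|f\|^2$ and
$|A(f)\theta''|\le\|f\sum_{d<k\le m}\theta_k\phi_k\|$. Hence, by
Proposition~\ref{P1}(iv),
\begin{equation}\label{Ahat}
\wh A-A=A^1+\bO(\sqrt d/T),\qquad A^1=\bO(\sqrt{d/T}),\qquad
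(\wh A-A)\theta''=\bO(\tau T^{-1/2}),
\end{equation}
where each entry of $A^1$ has the form $I(f)$ with $|f|\le C$. The map
$A\mapsto1/\chi$ is $\rho^{-1}$-Lipschitz and $\wh\chi\le1$, so
\begin{equation}\label{chihat}
\wh\chi/\chi-1=\bO(\eta),\qquad \wh\kappa/\kappa-1=\bO(\eta).
\end{equation}
The first and second derivatives of the map $A\mapsto\chi A$ have norms at most
$1$ and $C/\rho$. Therefore $\wh D-D=\bO(\sqrt{d/T})$ and
\begin{equation}\label{Dhat}
\wh D-D=D^1+\bO\Big(\frac d{\rho T}\Big),\qquad
D^1=\chi A^1-\chi^3\rho^{-2}\langle A,A^1\rangle A .
\end{equation}
Since $\chi^2\big(\sum|A_{jk}|\big)^2\le dm\rho^2$, Proposition~\ref{P1}(iii) gives
\begin{equation}\label{third}
|\E_S\langle D^1\xi'',\xi'\rangle|\le Cdm/T^2 .
\end{equation}

\emph{Step 2: expansion of the risk.} Let $Z=\wh DX''+\wh\kappa KX'$. Then
\[
-\Delta(S)=2\E_S\langle Z,\xi'+r'\rangle-\E_S|Z|^2
+\big\{\tau^2-\E_S|\gamma X''-\theta''|^2\big\}.
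\]
The term in braces is at least
\[
(2\gamma-\gamma^2)\tau^2-C\gamma\tau\sqrt m/T-C\gamma^2m/T\ge\gamma\tau^2-o(g).
\]
Write $Z=Z_0+\kappa K\xi'+Z_1+Z_2+Z_3+Z_4$, where $Z_0=D\xi''+\kappa K\theta'$ and
\[
Z_1=(\wh D-D)\xi'',\quad Z_2=\wh D\theta'',\quad Z_3=\wh Dr''+\wh\kappa Kr',\quad
Z_4=(\wh\kappa-\kappa)K(\theta'+\xi').
\]
As $|K\theta'|^2=s^2Q/T$, we have $Z_0=\bO(W)$. The vectors $K\xi'$, $Z_1$, $Z_3$,
$r'$ and $r''$ are $\bO(\sqrt{dm}/T)$. Also $|Z_2|\le\rho\tau$ and
$Z_4=\bO(\eta W)$. By \eqref{small} all these bounds are $o(W)$. Consequently
\[
\E_S|Z|^2=\E_S|D\xi''|^2+s^2\chi^2JQ/T+o(W^2),\qquad
\E_S\langle Z,r'\rangle=o(W^2).
\]

We now check that $\E_S\langle Z_i,\xi'\rangle=o(W^2)$ for $i=1,\dots,4$. By
\eqref{Dhat} and \eqref{third},
\[
|\E_S\langle Z_1,\xi'\rangle|\le\frac{Cdm}{T^2}+\frac{Cd^{3/2}m^{1/2}}{\rho T^2}=o(g).
\]
Next, $Z_2=D\theta''+\wh\chi(\wh A-A)\theta''+(\wh\chi/\chi-1)D\theta''$. The
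variable $\langle D\theta'',\xi'\rangle$ is centred and is
$\bO(\rho\tau T^{-1/2})$. So \eqref{Ahat} and \eqref{chihat} give
\[
|\E_S\langle Z_2,\xi'\rangle|\le\frac{C\tau\sqrt d}T
\le CW\Big(\frac d{\gamma T^2}\Big)^{1/2}=o(W^2).
\]
For $Z_3$ we write
$\langle Z_3,\xi'\rangle=\langle r'',\wh D^\top\xi'\rangle
+\wh\kappa\langle r',K\xi'\rangle$. Here
$\wh D^\top\xi'=\bO(|D|T^{-1/2}+d/T)=\bO(W)$, so the expectation is at most
$CW\sqrt m/T=o(W^2)$ in absolute value. Finally,
$\langle\kappa K\theta',\xi'\rangle=\bO(WT^{-1/2})$ and
$\langle K\xi',\xi'\rangle=\bO(\tr K/T)=\bO(g)$. Hence
\[
|\E_S\langle Z_4,\xi'\rangle|\le C\eta\,(WT^{-1/2}+g)=o(W^2),
\]
because $\eta^2/T=d/(\rho^2T^2)=o(g)$.

The main terms are given by Proposition~\ref{P1}(i). With extrema taken over
$[0,1]$,
\begin{gather*}
\E_S\langle D\xi'',\xi'\rangle=\frac{J\chi|A|^2}T+o(g),\qquad
\E_S|D\xi''|^2\le\frac{(\max u+o(1))\chi^2|A|^2}T,\\
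\E_S\langle K\xi',\xi'\rangle\ge\frac{(\min u-o(1))\tr K}T .
\end{gather*}
Altogether, uniformly in $S$ and $d$,
\begin{equation}\label{main}
-\Delta(S)\ge\frac{(2J\chi-\chi^2\max u)|A|^2-s^2\chi^2JQ}T
+s\chi g\,\frac{J^{1/2}\min u}{J_0^{3/2}}+\gamma\tau^2-o(W^2).
\end{equation}

\emph{Step 3: the uniform bound.} Take any sequence of triples $(T,d,S)$ with
$T\to\infty$. It is enough to show that $-\Delta(S)\ge(s-o(1))g$ in each of the
two cases $|A|\ge c_0>0$ and $|A|\to0$.

In the first case $\chi\to0$, $\chi|A|\sim\rho$ and $Q=O(|A|^2)$. Since $J\ge1$,
inequality \eqref{main} eventually gives
$-\Delta(S)\ge\chi|A|^2/T-o(g)\ge c_0\rho/(2T)-o(g)$. This exceeds $g$ by
\eqref{small}.

In the second case $\delta(S)\to0$ by Lemma~\ref{L1}(ii). By Lemma~\ref{L1}(iii),
$\max u=(1+o(1))J$ and $\min u\ge(1-o(1))J_0$. By \eqref{theta},
$|\theta_i|\le C/i$, so that $d\sum_{i>d}\theta_i^2/i^2\le\tau^2+Cd/m^3$. Now
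Lemma~\ref{L1}(i), \eqref{small} and $1/T=o(\gamma)$ yield
\[
Q/T\le(1+o(1))|A|^2/T+o(\gamma\tau^2+g).
\]
We substitute this in \eqref{main} and use $\chi\le1\le J$. Eventually
\[
-\Delta(S)\ge\frac{1-s^2}2\,\frac{\chi|A|^2}T+s\chi g-o(g).
\]
Finally, $1-\chi\le1-\chi^2=\chi^2|A|^2/\rho^2$, and $Tg=o(\rho^2)$. So
$(1-\chi)g=o(\chi|A|^2/T)$, and $-\Delta(S)\ge(s-o(1))g$.
\end{proof}

\section{Lower bounds}\label{sec:Low}

To bound the gain of an arbitrary estimate, we average over a prior. Let
$(e_\alpha)$ be a finite, linearly independent family of Lipschitz functions that
vanish outside $(0,1)$, and put $S_z=S_0+\sum_\alpha z_\alpha e_\alpha$. Then
$S_z\in\Sigma$ whenever $|\dot S_z|\le1$ on $[0,1]$. We write $q_z,u_z$ for the
corresponding $q,u$. Our priors have compactly supported densities of the form
\begin{equation}\label{prior}
\varpi(z)=e^{-U(z)}\propto e^{-U_0(z)}\prod_i\big(1-t_i(z)^2\big)_+^4 ,
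\end{equation}
where $U_0$ is a quadratic form and the $t_i$ are finitely many linear forms. Let
$\E$ denote expectation over $z\sim\varpi$ and over the path. For a smooth vector
field $b$, two integrations by parts give
\begin{equation}\label{boch}
\E\Big(\frac{\Div(\varpi b)}{\varpi}\Big)^2
=\E\big(\Div b-\langle b,\nabla U\rangle\big)^2
=\E\,b^\top(\nabla^2U)\,b+\E\tr\big((\nabla b)^2\big).
\end{equation}
The fourth power in \eqref{prior} makes all terms finite and removes the boundary
terms.

\begin{lemma}\label{L2}
Suppose that $S_z\in\Sigma$ on the support of $\varpi$. Let $b^1,\dots,b^d$ be
smooth vector fields, and put $B^j_z=\sum_\alpha b^j_\alpha(z)e_\alpha$,
\[
\Psi=\sum_{j\le d}\E\int_0^1(u_z\phi_j-B^j_z)^2q_z\,\d x,\qquad
\Phi=\sum_{j\le d}\E\Big(\frac{\Div(\varpi b^j)}\varpi\Big)^2 .
\]
Then every estimate $\wt\theta$ satisfies
\[
\E|X'-\theta'|^2-\E|\wt\theta-\theta'|^2\le
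\bigg(\Big\{\Big(1+\frac CT\Big)\frac\Psi T+\frac\Phi{T^2}\Big\}^{1/2}
+\frac{C\sqrt d}T\bigg)^2 .
\]
\end{lemma}

\begin{proof}
By Girsanov's theorem, the likelihood $\mathcal L=\d\P_{S_z}/\d\P_{S_0}$ is smooth
in $z$, and $\partial_\alpha\ln\mathcal L=TI(e_\alpha)$ under $\P_{S_z}$. Put
\[
\Xi_j=\frac{\Div_z(\varpi\mathcal L\,b^j)}{T\varpi\mathcal L}
=I(B^j_z)+\frac{\Div(\varpi b^j)}{T\varpi}.
\]
The integral of a compactly supported divergence is zero, so
$\E(\Xi_j\mid y)=0$. The posterior mean minimizes the Bayes risk. Hence the left
side of the claim is at most
\[
\E\big|\E(X'-\theta'\mid y)\big|^2=\E\big|\E(X'-\theta'-\Xi\mid y)\big|^2
\le\E|X'-\theta'-\Xi|^2 .
\]
Now $X_j-\theta_j-\Xi_j=I(u_z\phi_j-B^j_z)-\Div(\varpi b^j)/(T\varpi)+r_j$. The
first term is centred given $z$, so it is orthogonal to the second. It remains to
apply Proposition~\ref{P1}(i),(ii).
\end{proof}

If only the first $d$ coefficients may be changed, the prior can be spread over
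all frequencies. This makes $\Psi$ arbitrarily small.

\begin{theorem}\label{T2}
For all $d\ge1$,
\[
c\min\Big\{\frac{d^4}{T^2},\frac dT\Big\}\le G^\circ_T(d)\le
C\min\Big\{\frac{d^4}{T^2},\frac dT\Big\}.
\]
\end{theorem}

\begin{proof}
The first inequality is Proposition~\ref{P2}. Also
$G_T^\circ(d)\le\E_{S_0}|X'-\theta'|^2\le Cd/T$. It remains to prove the bound
$Cd^4/T^2$.

Let $\alpha$ run over the dyadic subintervals of $[0,1]$ of length
$|\alpha|\ge2^{-l}$. Let $e_\alpha$ be the tent function on $\alpha$ with slopes
$\pm1$. These functions are orthogonal in the space $H^1_0(0,1)$ with the norm
$\|\dot f\|$. Put
\[
\varsigma_\alpha=\min\{d|\alpha|,\,1/(d|\alpha|)\},\qquad
\delta_\alpha=\varsigma_\alpha^{1/4}/13 ,
\]
and take $U_0=0$ and $t_\alpha(z)=z_\alpha/\delta_\alpha$ in \eqref{prior}. The
sum of $\delta_\alpha$ over the dyadic lengths is less than $1$. So $S_z\in\Sigma$
on the support of $\varpi$.

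Fix $j\le d$, and let $B^j_z$ be the orthogonal projection in $H_0^1$ of
$f=u_z\phi_j$ onto the span of the $e_\alpha$. It is the piecewise linear
interpolant of $f$. Since $\dot u_z=-2S_zu_z$, we have $|\dot f|\le Cd$ and
$|\ddot f|\le Cd^2$ almost everywhere on $(0,1)$. Hence $\Psi\to0$ as
$l\to\infty$, and
\[
|b^j_\alpha|=\frac1{|\alpha|}\Big|\int\dot f\dot e_\alpha\,\d x\Big|
\le C\min\{d,\,d^2|\alpha|\}.
\]
The squares of these bounds, summed over the intervals of one length, give at
most $Cd^3\varsigma_\alpha$. The matrix $\nabla^2U$ is diagonal and nonnegative,
with $\E\,\partial^2_\alpha U=C/\delta_\alpha^2$. The sum of
$\varsigma_\alpha^{1/2}$ over the dyadic lengths is bounded. So the first term on
the right of \eqref{boch} is at most $Cd^3$.

The matrix $\nabla b^j$ represents the compression to the span of the $e_\alpha$
of the following operator on $H_0^1$, the derivative of $u\phi_j$ in the direction
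$h$:
\[
Mh=-2u_z\phi_j\Big(\bar h-\int_\bbr\bar h\,q_z\,\d x\Big),\qquad
\bar h(x)=\int_0^xh .
\]
On the orthonormal basis $h^k=\phi_k/(\pi k)$ we have
$\|Mh^k\|_{H^1_0}\le Cd/k$. The trace does not depend on the basis, so
$\tr((\nabla b^j)^2)\le\sum_k\|Mh^k\|^2_{H_0^1}\le Cd^2$.

Thus $\Phi\le Cd^4$ for every $l$. The infimum of the gain over $\Sigma$ is at
most its average under $\varpi$. We apply Lemma~\ref{L2} and let $l\to\infty$.
\end{proof}

If all estimates are allowed, we use a prior that lives on the first $d$
frequencies, so that nothing can be gained by estimating the others. Then $\Psi$
and $\Phi$ have to be balanced.

\begin{theorem}\label{T3}
For all $d\ge1$,
\[
G_T(d)\asymp\min\Big\{\frac{d^{1/2}}{T^{3/2}}+\frac{d^4}{T^2},\ \frac dT\Big\}.
\]
If $d=d(T)=o(T^{1/7})$, in particular if $d$ is fixed, then
$G_T(d)/g_T(d)\to1$ as $T\to\infty$.
\end{theorem}

\begin{proof}
We first show that, for all $d\ge1$ and $0<\delta\le1$,
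\begin{equation}\label{upper}
\sqrt{G_T(d)}\le(1+C\delta)\sqrt{g_T(d)}+\frac{Cd^2}{\delta T}.
\end{equation}
Take $e_j=\phi_j$ for $j\le d$. Then $\theta'=z$, and the other coefficients of
$S_z$ vanish. Projecting an estimate onto $\phi_1,\dots,\phi_d$ does not increase
its risk at $S_z$. So the bound of Lemma~\ref{L2} is a bound for $G_T(d)$. In
\eqref{prior} take
\[
U_0(z)=\sum_{j\le d}\frac{z_j^2}{2\sigma_j^2},\qquad
\sigma_j^2=\pi\sqrt{\frac{jJ_0}{2T}},\qquad
t_i(z)=\frac2\delta\sum_{j\le d}z_j\dot\phi_j\Big(\frac i{4d}\Big),\quad 0\le i\le4d,
\]
with one-sided derivatives at $0$ and $1$. On $[0,1]$ the function $\dot S_z$ is
a cosine polynomial, and Bernstein's inequality gives
$\max|\ddot S_z|\le\pi d\max|\dot S_z|$ there. On the support of $\varpi$ it
follows that $\max|\dot S_z|\le\delta/2+(\pi/8)\max|\dot S_z|$, so
$\max|\dot S_z|\le\delta$. Hence the support is compact, and on it
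\begin{equation}\label{near}
S_z\in\Sigma,\qquad \delta(S_z)\le\delta,\qquad
e^{-4\delta}\le u_z/J_0\le e^{4\delta}\ \text{ on }[0,1].
\end{equation}

All factors in \eqref{prior} are even and log-concave, and marginals of
log-concave functions are log-concave \cite{Pre}. So the density of $z_j$ is
$\exp(-t^2/(2\sigma_j^2))$ times an even function that is nonincreasing in $|t|$.
Likewise, if the form $t_i$ is nonzero, the density of $t_i(z)$ is $(1-t^2)_+^4$
times such a function. By Chebyshev's inequality for monotone functions, dropping
this extra factor and renormalizing can only increase the mean of an increasing
function of $|t|$. We apply this to $t^2$, and to $8(1+t^2)/(1-t^2)^2$, which is
the second derivative of $-4\ln(1-t^2)$. Since $|\nabla t_i|^2\le Cd^3/\delta^2$,
we obtain
\begin{equation}\label{mom}
\E z_j^2\le\sigma_j^2,\qquad
\E|\nabla U|^2=\E\tr\nabla^2U\le\sum_{j\le d}\sigma_j^{-2}+\frac{Cd^4}{\delta^2}.
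\end{equation}
The equality here is \eqref{boch} for constant fields.

Choose $b^j_k(z)=\int_0^1\phi_j\phi_ku_z\,\d x$ for $j,k\le d$. By Parseval's
identity, $\sum_j\|u_z\phi_j-B^j_z\|^2=J^2|A|^2$, where $J$ and $A$ correspond to
$S_z$ and $m=\infty$. By Lemma~\ref{L1}(i), \eqref{near} and \eqref{mom},
\[
\Psi\le(1+C\delta)J_0\,\E Q\le(1+C\delta)\frac{2J_0}{\pi^2}\sum_{j\le d}\frac{\sigma_j^2}j .
\]
The matrix $(b^j_k)$ has operator norm at most $e^{4\delta}J_0$, and
$|\partial_kb^j_k|\le C$. Therefore
\[
\sqrt\Phi\le e^{4\delta}J_0\big(\E|\nabla U|^2\big)^{1/2}+Cd^{3/2}
\le(1+C\delta)J_0\Big(\sum_{j\le d}\sigma_j^{-2}\Big)^{1/2}+\frac{Cd^2}\delta .
\]
By the choice of $\sigma_j$,
\[
\sum_{j\le d}\Big(\frac{2J_0\sigma_j^2}{\pi^2jT}+\frac{J_0^2}{\sigma_j^2T^2}\Big)=g_T(d),
\]
and \eqref{upper} follows from Lemma~\ref{L2}.

The upper bound for the order of $G_T(d)$ follows from \eqref{upper} with
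$\delta=1$ and from $G_T(d)\le\cR(\wh S_d,S_0)\le Cd/T$. The lower bound follows
from Theorem~\ref{T1} with $s=1/2$ when $d\le T^{1/7}$. For larger $d$ it follows
from Proposition~\ref{P2}, because $G_T(d)\ge G^\circ_T(d)$.

If $d=o(T^{1/7})$, then $d^4/T^2=o(g_T(d))$. Letting $T\to\infty$ and then
$\delta\to0$ in \eqref{upper} gives $\limsup G_T(d)/g_T(d)\le1$. Letting $s\to1$
in Theorem~\ref{T1} gives $\liminf G_T(d)/g_T(d)\ge1$.
\end{proof}

\begin{remark}
The result is not tied to the particular formula \eqref{X}. Suppose that
$\sup_S\E_S\|\check S-\wh S_d\|^2\le\varepsilon^2$, and that $\wh S_d+Z$ gains at
least $G>\varepsilon^2$ over $\wh S_d$ at every $S$. For $0<t<1$, the gain of
$\check S+tZ$ over $\check S$ is then at least
\[
tG+t(1-t)\E_S\|Z\|^2-2t\varepsilon(\E_S\|Z\|^2)^{1/2}\ge tG-\frac{t\varepsilon^2}{1-t}.
\]
The supremum in $t$ is $(\sqrt G-\varepsilon)^2$. By symmetry, the square roots of
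the largest gains for $\check S$ and $\wh S_d$ differ by at most $\varepsilon$. So
Theorem~\ref{T3} also holds for $\check S$ when $\varepsilon^2=o(G_T(d))$.
\end{remark}

\section{Sequential estimates}\label{sec:Sq}

We recall the scheme of \cite{GP,PPM} on $[0,1]$. Let $n\le T$ with $n/T\to1$, and
put $x_k=k/n$ and $h=1/(2n)$. The parameters $t_0=t_0(T)$ and $\epsilon_T$ satisfy
$16\le t_0\le T/2$ and $\sqrt2\,t_0^{-1/8}\le\epsilon_T\le1$, and for all $p,a>0$,
\[
\epsilon_T\to0,\qquad T\epsilon_T/t_0\to\infty,\qquad T\epsilon_T^p\to\infty,\qquad
T^pe^{-a\sqrt{t_0}}\to0 .
\]
In this section the threshold for $T$ may also depend on these sequences. Let
$\wh q_k$ be the time spent in $[x_k-h,x_k+h]$ before $t_0$, divided by $2ht_0$,
and let
\[
H_k=(T-t_0)\big(2\max\{\wh q_k,\epsilon_T\}-\epsilon_T^2\big)h .
\]
Let $\tau_k$ be the moment at which the time spent in this window after $t_0$
reaches $H_k$, and let $\Gamma=\{\max_k\tau_k\le T\}$. The observations are
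\[
Y_k=\frac{\Chi_\Gamma}{H_k}\int_{t_0}^{\tau_k}\Chi_{\{|y_t-x_k|\le h\}}\,\d y_t
=\Chi_\Gamma\big(S(x_k)+B_k+H_k^{-1/2}\eta_k\big).
\]
Here $|B_k|\le Lh$, and given $\cF_{t_0}$ the $\eta_k$ are independent and
standard normal. Moreover, $\sup_{S\in\Sigma}\P_S(\Gamma^c)=O(T^{-p})$ for every
$p$; see \cite[Section~2 and Proposition~1]{PPM} and \cite{GP}.

The functions $\phi_1,\dots,\phi_{n-1}$ are orthonormal for the empirical norm
$\|f\|_n^2=n^{-1}\sum_kf^2(x_k)$. We complete them to a basis by
$\sqrt n\,\Chi_{\{1\}}$. For $j\le d$ put
\[
\wh\vartheta_j=\frac1n\sum_{k=1}^nY_k\phi_j(x_k),\qquad
\vartheta_j=\frac1n\sum_{k=1}^nS(x_k)\phi_j(x_k),
\]
and define
\[
G^{\rm seq}_T(d)=\sup_{\wt\theta}\inf_{S\in\Sigma}
\big\{\E_S|\wh\vartheta-\vartheta|^2-\E_S|\wt\theta-\vartheta|^2\big\},\qquad
\omega_T=\epsilon_T^2+\frac{t_0}T .
\]
For any weights whose first $d$ components equal $1$, this is the largest uniform
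reduction of the empirical risk of the weighted least squares estimate that can
be obtained by changing its first $d$ coefficients. So it is the supremum of the
numbers that could replace $c^2(d)$ in Theorem~1 of \cite{PPM}, over all rules
for changing these coefficients.

\begin{theorem}\label{T4}
For $1\le d\le T^{1/3}$,
\[
G_T^{\rm seq}(d)\asymp\frac{d\,\omega_T}T+\frac{d^4}{T^2}.
\]
For the projection weights $\lambda(j)=\Chi_{\{j\le d\}}$, the order of the largest
gain in empirical risk is the same when all estimates of $S$ are allowed.
\end{theorem}

\begin{proof}
Write $\wh\vartheta-\vartheta=\zeta^0+\zeta^1$, where
$\zeta^0_j=n^{-1}\sum_k\phi_j(x_k)H_k^{-1/2}\eta_k$. We have
$H_k^{-1}\le C/\epsilon_T$. Bessel's inequality and the bound on $\P_S(\Gamma^c)$
therefore give $\E_S|\zeta^1|^2\le C/T^2$. Also $\E_S\zeta^0=0$ and
\[
\E_S|\zeta^0|^2=\frac1{n^2}\sum_{j\le d}\sum_{k<n}\phi_j^2(x_k)\,\E_SH_k^{-1}.
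\]
For $k<n$, formula \eqref{nu} at time $t_0$ shows that $\wh q_k-q(x_k)$ is
$\bO(t_0^{-1/2})$ and has mean $O(1/t_0)$. The event $\{\wh q_k<q(x_k)/2\}$ thus
has probability $O(t_0^{-p})$ for every $p$. A second order Taylor expansion
outside this event gives
\[
\E_SH_k^{-1}=\frac n{T-t_0}\Big(\frac1{q(x_k)-\epsilon_T^2/2}+O(1/t_0)\Big).
\]
Since $1/t_0\le\epsilon_T^8$, we get $(T/n)\,\E_SH_k^{-1}-u(x_k)\asymp\omega_T$.
The Riemann sum of $\phi_j^2u$ differs from its integral by $O(d/T)$. By
Proposition~\ref{P1},
\[
\E_S|X'-\theta'|^2=\frac1T\sum_{j\le d}\int_0^1\phi_j^2u\,\d x+O(dT^{-3/2}).
\]
As $T^{-1/6}=o(\omega_T)$, we conclude that, uniformly in $S$,
\begin{equation}\label{loss}
\E_S|\wh\vartheta-\vartheta|^2-\E_S|X'-\theta'|^2\asymp\frac{d\,\omega_T}T,\qquad
|\E_S\wh\vartheta-\vartheta|\le\frac CT .
\end{equation}

Comparing Riemann sums with integrals again,
$|\vartheta-\theta'|\le Cd^{3/2}/T\le CT^{-1/6}\sqrt{d/T}$. In the definitions of
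$G_T^{\rm seq}$ and $G_T^\circ$ it suffices to consider estimates with nonnegative
gain at every $S$. Their risks are $O(d/T)$. Exchanging the targets $\vartheta$
and $\theta'$ changes such a risk by $O(T^{-1/6}d/T)=o(d\omega_T/T)$. Hence
$G_T^{\rm seq}(d)-G_T^\circ(d)\asymp d\omega_T/T$, and the first claim follows
from Theorem~\ref{T2}.

For the second claim only the upper bound is needed. Use the prior from the proof
of Theorem~\ref{T3} with $\delta=1$. Under it $\vartheta=\theta'$, and the other
empirical coefficients vanish. By that proof and \eqref{loss}, the average gain of
any estimate is at most $C(d\omega_T/T+g_T(d)+d^4/T^2)$. Finally,
$g_T(d)=o(d\omega_T/T)$.
\end{proof}

The first term in Theorem~\ref{T4} is the cost of the observations that the
sequential scheme discards. A gain of this order is already achieved by $X'$,
without any shrinkage. For the parameters suggested in \cite{PPM} we have
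$\omega_T\asymp1/\ln T$.

It remains to consider the rule used in \cite{PPM}. For a nonrandom $b\ge0$ put
\[
\vartheta^*=\wh\vartheta-b\,\wh\vartheta/|\wh\vartheta|,\qquad
\Delta_b(S)=\E_S|\vartheta^*-\vartheta|^2-\E_S|\wh\vartheta-\vartheta|^2,
\]
where $0/0=0$. The arXiv version of \cite{PPM} takes $b$ equal to
\[
c(d)=\frac{(d-1)\sigma_*^2L}{n\big(s^*+\sqrt{d\sigma_*/n}\big)},\qquad
\sigma_*=\frac4{\epsilon_T},\qquad s^*=\sup_{S\in\Sigma}\delta(S)^2,
\]
and its Theorem~1 states that $\sup_S\Delta_{c(d)}(S)<-c^2(d)$.

\begin{proposition}\label{P3}
Let $S_1=S_0+\phi_1/5\in\Sigma$ and $1\le d\le T^{1/3}$. Then
$\Delta_b(S_1)\ge-Cd^2/T^2$ for every $b\ge0$. If $d\ge2$, then
$\Delta_{c(d)}(S_1)\ge c^2(d)/4>0$ for large $T$.
\end{proposition}

\begin{proof}
For $S_1$ we have $\vartheta=(1/5,0,\dots,0)$. Put $\zeta=\wh\vartheta-\vartheta$
and $e=\wh\vartheta/|\wh\vartheta|$. Then $|e-5\vartheta|\le10|\zeta|$, also when
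$\wh\vartheta=0$. By \eqref{loss},
\[
|\E_{S_1}\langle e,\zeta\rangle|\le|\E_{S_1}\zeta|+10\,\E_{S_1}|\zeta|^2\le Cd/T,
\qquad \P_{S_1}(\wh\vartheta\ne0)\ge1/2 .
\]
Hence
\[
\Delta_b(S_1)=b^2\,\P_{S_1}(\wh\vartheta\ne0)-2b\,\E_{S_1}\langle e,\zeta\rangle
\ge\frac{b^2}2-\frac{Cbd}T .
\]
Minimizing in $b$ gives the first claim. The second follows because
$c(d)\asymp d/(T\epsilon_T^2)$ for $d\ge2$, and $\epsilon_T\to0$.
\end{proof}

\end{document}
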